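\documentclass[a4paper,11pt,abstract=on]{scrartcl}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\tH}{\mathrm{H}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\err}{\varepsilon_d}
\newcommand{\errv}{\varepsilon_d^{\mathrm{vec}}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
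\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Generalized Rayleigh Quotients with a Mismatched Adjoint: A Sharp Threshold at the Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adjoint-free methods for the generalized Rayleigh quotient are designed for situations in which the available adjoint is inexact, and they discard it. We ask what it would have been worth. Given exact products with $d\times d$ matrices $A$, $B$ and $C$, where $\norm{C-A^\tT}\le\delta$, we determine the smallest error that any randomized algorithm can guarantee for the maximal quotient with $d^\alpha$ products, $0<\alpha<1$. The answer changes abruptly when the mismatch $\delta$ passes the spectral gap $\gamma$. For $\delta>\gamma$, the optimal error is $(1+o(1))\frac{\delta}{2\pi}\log\log d$ for every $\alpha$. For $\delta<\gamma$, every fixed accuracy is attained with some $\alpha<1$, although a vector of that accuracy can in general not be found. For small $\delta/\gamma$, the optimal error is a staircase: it equals $2\gamma(\delta/4\gamma)^{2s}(1+O(\delta/\gamma))$ for $1-\frac1{s-1}<\alpha<1-\frac1s$. The algorithms use neither $A^\tT$ nor $B^{-1}$.
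\end{abstract}

\textbf{Keywords.} generalized Rayleigh quotient $\cdot$ adjoint mismatch $\cdot$ numerical abscissa $\cdot$ matrix--vector complexity $\cdot$ randomized algorithms

\textbf{MSC.} 65F15 $\cdot$ 15A60 $\cdot$ 68Q17 $\cdot$ 68W20

\section{Introduction}\label{sec:intro}

This paper deals with the computation of
\begin{equation}\label{eq:R}
\cR(A,B)=\max_{v\in\RR^d\setminus\{0\}} r(A,B,v),\qquad r(A,B,v)\coloneqq\frac{\scp{v}{Av}}{\scp{v}{Bv}},
\end{equation}
for $A\in\RR^{d\times d}$ and symmetric positive definite $B$, when the transpose of $A$ is available only through an approximation $C$ with $\norm{C-A^\tT}\le\delta$. The number $\cR(A,I_d)$ is the numerical abscissa of $A$. Such a mismatched adjoint is common in tomography, where projection and backprojection are discretized separately, see \cite{BLSW25}.

Bresch, Melnyk, Schoen and Steidl \cite{BMSS} avoid the errors caused by $C$ by not using it. Extending \cite{BLSW24}, they maximize the quotient along random directions and prove almost sure convergence. Bresch and Melnyk \cite{BM} obtain linear rates under a spectral gap. They also show that one step may remove only a fraction of order $1/d$ of the error, and ask whether another adjoint-free method can escape this dependence on the dimension. Further limits of computing without a transpose are known for norm estimation \cite{HHT} and for linear systems \cite{DEM}. In these results no approximate transpose is used. Conversely, if $A^\tT$ is just replaced by $C$ and the spectral gap $\gamma$ is large compared with $\delta$, classical perturbation theory gives an eigenvalue with error $O(\delta)$. Evaluating the exact quotient at the computed eigenvector improves this to $O(\delta^2/\gamma)$.

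Thus one approach is exact but slow in high dimensions, and the other is fast but biased. This raises a question that, to our knowledge, has not been studied: \emph{how accurately can $\cR(A,B)$ be computed from far fewer than $d$ products if the exact forward map and the mismatched adjoint are used together?}

We answer it for all budgets $d^\alpha$, $0<\alpha<1$. If $\delta>\gamma$, then no algorithm achieves an error $O(\delta)$. The optimal error is asymptotic to $\frac{\delta}{2\pi}\log\log d$, and it is already reached with $d^{o(1)}$ products. If $\delta<\gamma$, then the bias can be made arbitrarily small with some $\alpha<1$. To leading order in $\delta/\gamma$, the optimal errors are
\[
\begin{array}{c|cccc}
\alpha & (0,\frac12) & (\frac12,\frac23) & (\frac23,\frac34) & \cdots\\[2pt] \hline
\rule{0pt}{13pt}\text{error} & 2\gamma(\delta/4\gamma)^4 & 2\gamma(\delta/4\gamma)^6 & 2\gamma(\delta/4\gamma)^8 & \cdots
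\end{array}
\]
In contrast, every method that returns the quotient at some vector, as the methods of \cite{BMSS} do, has worst-case error at least about $\delta^2/4\gamma$ throughout this range.

Several ideas come from earlier work. Kahan \cite{K73,K75} found that the spectra of a Hermitian $n\times n$ matrix and of a non-Hermitian perturbation of size $\delta$ can differ by order $\delta\log n$. Our hard instances for $\delta>\gamma$ add a spectral gap to triangular examples of this kind and then hide them, with $n$ almost $\log d$, in dimension $d$. Planting a signal in Gaussian noise and truncating likelihood ratios follows Simchowitz, El Alaoui and Recht \cite{SER}, whose lower bound for symmetric matrices is of order $\log d$. Here nilpotency keeps a signal far above the noise level hidden from $d^\alpha$ products. Estimators with sample size $d^{1-1/k}$ for $k$-th moments appear in \cite{LNW,KV}. Kong and Valiant \cite{KV} combine them with polynomial approximation to estimate the optimal value of a regression problem with too few samples to find a solution. Our contribution on this side is an expansion in which each random sketch gains two powers of $\delta$, together with an adaptive lower bound that has the same constant. The chain of rotations in that lower bound resembles the $k$-fold Forrelation problem \cite{AA}.

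\paragraph{Outline of the Paper}
Section~\ref{sec:prelim} fixes the query model, states the main theorem and removes $B$. Section~\ref{sec:ritz} analyzes a Rayleigh--Ritz algorithm that needs no gap, and Section~\ref{sec:above} proves its optimality for $\delta>\gamma$. Section~\ref{sec:below} removes the bias for $\delta<\gamma$. The matching lower bounds follow in Section~\ref{sec:lower}. Two longer proofs are given in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean and the spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, and $M^\tH\coloneqq\frac12(M+M^\tT)$ for the symmetric part of $M$. The generalized eigenvalues of $(A^\tH,B)$ are $\lambda_1\ge\dots\ge\lambda_d$, so that $\lambda_1=\cR(A,B)$. Logarithms are natural.

\subsection{Query Model and Main Result}

Fix $\delta>0$, $\gamma\ge0$ and a sequence $L=L_d$ with $\log d\le L=d^{o(1)}$. A triple $(A,B,C)$ of real $d\times d$ matrices with symmetric $B$ is \emph{admissible} if
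\[
\norm{A}\le L,\qquad I_d\preceq B\preceq L I_d,\qquad \norm{C-A^\tT}\le\delta,\qquad \lambda_1-\lambda_2\ge\gamma .
\]
A \emph{query} $x\in\RR^d$ returns $(Ax,Bx,Cx)$. Algorithms know $\delta,\gamma,L$ and may be adaptive and randomized. Let $\err(\alpha)$ be the infimum of all $\varepsilon$ for which some algorithm with at most $d^\alpha$ queries returns, for each admissible triple, a number within $\varepsilon$ of $\cR(A,B)$ with probability at least $2/3$. Define $\errv(\alpha)$ in the same way for algorithms that return a vector $v$, the error being $\cR(A,B)-r(A,B,v)$.

All $o(\cdot)$ terms refer to $d\to\infty$ and are uniform over triples and algorithms. We abbreviate ``with probability $1-o(1)$'' by w.h.p.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$.
\begin{itemize}
\item[i)] If $\delta>\gamma$, then
\[
\err(\alpha)=(1+o(1))\frac{\delta}{2\pi}\log\log d,\qquad \errv(\alpha)=(1+o(1))\frac{\delta}{\pi}\log\log d .
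\]
\item[ii)] If $\delta<\gamma$, then $\limsup_{d}\err(\alpha)\to0$ as $\alpha\to1$, while for every $\alpha$
\[
\liminf_{d\to\infty}\errv(\alpha)\ge\tfrac12\bigl(\sqrt{\gamma^2+\delta^2}-\gamma\bigr).
\]
\item[iii)] If $\delta\le\gamma/10$ and $1-\frac1{s-1}<\alpha<1-\frac1s$ for an integer $s\ge2$, then for all large $d$
\[
\err(\alpha)=2\gamma\Bigl(\frac{\delta}{4\gamma}\Bigr)^{2s}\bigl(1+O(\delta/\gamma)\bigr),\qquad
\errv(\alpha)=\frac{\delta^2}{4\gamma}\bigl(1+O(\delta/\gamma)\bigr),
\]
with implied constants depending only on $s$.
\end{itemize}
\end{theorem}

\begin{remark}[Scope]
We let $L$ grow because the output $0$ has error at most $L$. Corollary~\ref{cor:nearsym} gives a counterpart of i) for matrices of norm at most one. The theorem counts queries in exact arithmetic and places no bound on storage. It does not decide the threshold case $\delta=\gamma$ or the value at the jumps $\alpha=1-1/s$.
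\end{remark}

\subsection{Reduction to the Numerical Abscissa}

All our lower bounds use $B=I_d$. For the upper bounds, let $S$ be the truncation of
\[
B^{-1/2}=L^{-1/2}\sum_{k\ge0}\binom{2k}{k}4^{-k}(I_d-B/L)^k
\]
after $O(L\log d)$ terms, chosen such that $\norm{S-B^{-1/2}}\le1/d$. Then $0\prec S\preceq I_d$, so the triple $(SAS,I_d,SCS)$ satisfies the same norm and mismatch bounds. A query to it costs $d^{o(1)}$ original queries. Its eigenvalues are $\lambda_k+o(1)$, and $r(A,B,Sv)=r(SAS,I_d,v)+o(1)$. The loss $o(1)$ in the gap is absorbed by using a slightly smaller fixed $\gamma$.

From now on we therefore assume $B=I_d$ and write $r(A,v)$. We set
\begin{equation}\label{eq:split}
H\coloneqq A^\tH,\qquad N\coloneqq\tfrac12(A+C),\qquad F\coloneqq\tfrac12(A^\tT-C).
\end{equation}
Then $H=N+F=N^\tT+F^\tT$ and $\norm{F}\le\delta/2$. Of these three matrices, only $N$ can be applied to a vector by a query.

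\section{Rayleigh--Ritz Algorithm with a Mismatched Adjoint}\label{sec:ritz}

Algorithm~\ref{alg:ritz} uses $C$ to choose a subspace and maximizes the exact quotient there. The second step requires only the products of $A$ with a basis, so $d^{o(1)}$ queries are made.

\begin{algorithm}[h]
\caption{Rayleigh--Ritz method on the mismatched Krylov space}\label{alg:ritz}
\begin{algorithmic}[1]
\State Sample $x\sim\cN(0,I_d)$ and build $\mathcal K\coloneqq\operatorname{span}\{N^kx: 0\le k\le L^3\}$
\State Return a maximizer $v$ of $r(A,\cdot)$ on $\mathcal K\setminus\{0\}$
\end{algorithmic}
\end{algorithm}

The spectrum of $N$ can lie far to the left of $\lambda_1$. The next lemma shows that the growth of $\ee^{tN}$ is affected by this only logarithmically in $t$. The proof uses complex interpolation, as is done for other inequalities on matrix exponentials in \cite{SBT}.

\begin{lemma}\label{l:exp}
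For $t\ge\pi/\delta$, we have
\[
\frac1t\log\norm{\ee^{tN}}\ge\lambda_1-\frac\delta\pi\log(\delta t)-\frac32\delta .
\]
\end{lemma}

\begin{proof}
Put $h(\zeta)\coloneqq\log\norm{\ee^{\zeta N}}$. The Hermitian part of $\ii N$ equals that of $-\ii F$. Hence $h(\ii y)\le\delta|y|/2$ and $h(t+\ii y)\le h(t)+\delta|y|/2$ for $y\in\RR$. The Dyson series gives $\norm{\ee^{N/\delta}-\ee^{H/\delta}}\le\ee^{\lambda_1/\delta}(\sqrt\ee-1)$, so that
\begin{equation}\label{eq:short}
h(1/\delta)\ge\lambda_1/\delta+\log(2-\sqrt\ee)\ge\lambda_1/\delta-1.1 .
\end{equation}
Hirschman's inequality \cite[Lemma~1.3.8]{Gra} states for an entire function $f$ of exponential type and $\theta\in(0,1)$ that
\[
\log|f(\theta)|\le\frac{\sin\pi\theta}{2}\int_\RR\Bigl(\frac{\log|f(\ii y)|}{\cosh\pi y-\cos\pi\theta}+\frac{\log|f(1+\ii y)|}{\cosh\pi y+\cos\pi\theta}\Bigr)\dx y,
\]
where the two kernels have masses $1-\theta$ and $\theta$. Take $\theta=1/(\delta t)$ and $f(\zeta)=u^\tT\ee^{\zeta tN}w$ with leading singular vectors $u,w$ of $\ee^{N/\delta}$. We obtain
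\[
h(1/\delta)\le\theta h(t)+\frac{\delta t}{2}J,\qquad J\coloneqq\int_\RR\frac{|y|\sin\pi\theta\cosh\pi y}{\sinh^2\pi y+\sin^2\pi\theta}\dx y .
\]
Substitute $\sinh\pi y=c\sin\pi\theta$, use $\sin\pi\theta\le\pi\theta\le1$ and split the integral at $c=1/(\pi\theta)$. Since $\int_1^\infty c^{-2}\arsinh c\dx c=2\arsinh1$, this yields
\[
J\le\frac{2}{\pi^2}\int_0^\infty\frac{\arsinh(\pi\theta c)}{1+c^2}\dx c
\le\frac{2\theta}{\pi}\Bigl(\log\frac{\sqrt2}{\pi\theta}+2\arsinh 1\Bigr)\le\frac{2\theta}\pi\Bigl(\log\frac1\theta+1\Bigr).
\]
The claim follows from \eqref{eq:short} and $1.1+1/\pi<3/2$.
\end{proof}

\begin{theorem}\label{thm:ritz}
The output of Algorithm~\ref{alg:ritz} satisfies w.h.p.
\[
\lambda_1-\frac\delta\pi\log\log d-4\delta\le r(A,v)\le\lambda_1 .
\]
\end{theorem}

\begin{proof}
Let $t\coloneqq(\log d)/\delta$ and $y(\tau)\coloneqq\ee^{\tau N}x$. W.h.p.\ we have $\norm{y(t)}\ge\norm{\ee^{tN}}\norm{x}/d$. Moreover,
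\[
\tfrac{\mathrm d}{\mathrm d\tau}\log\norm{y(\tau)}=r(N,y(\tau))\le r(A,y(\tau))+\delta/2 .
\]
By Lemma~\ref{l:exp} and the mean value theorem, some $\tau\in[0,t]$ satisfies $r(A,y(\tau))\ge\lambda_1-\frac\delta\pi\log\log d-3\delta$. Now $t\norm{N}=O(L^2)$ and $\norm{y(\tau)}\ge\ee^{-t\norm N}\norm x$. Thus the Taylor polynomial of degree $\lfloor L^3\rfloor$ gives an element of $\mathcal K$ that approximates $y(\tau)$ with relative error at most $1/d$. This changes the quotient by $O(L/d)$.
\end{proof}

Returning $v$, or the number $r(A,v)+\frac{\delta}{2\pi}\log\log d$, proves both upper bounds in Theorem~\ref{thm:main}~i).

\section{Mismatch above the Spectral Gap}\label{sec:above}

The lower bound rests on two lemmas, both proved in Appendix~\ref{sec:proofs}. The first one provides a nilpotent pair whose gap almost equals its mismatch and whose numerical abscissa is much larger than both.

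\begin{lemma}\label{l:toeplitz}
There is an absolute constant $c$ with the following property. Let $\beta>0$ and let $n\ge m\ge2$ be integers. Put $\mu\coloneqq\frac\beta\pi\log m$ and $\xi\coloneqq c\beta(\frac mn+\frac1m)$. Then there are strictly upper triangular $A_0,C_0\in\RR^{n\times n}$ with $\norm{A_0}\le\sqrt{2n}(\mu+\beta)$ and
\[
\norm{C_0-A_0^\tT}\le\beta+\xi,\qquad
\bigl|\lambda_1(A_0^\tH)-\mu-\tfrac\beta2\bigr|\le\xi,\qquad
\lambda_2(A_0^\tH)\le\mu-\tfrac\beta2+\xi .
\]
Moreover, there is a strictly upper triangular $N_0\in\RR^{n\times n}$ with $\norm{N_0}\le\mu+\frac\beta2$, $\norm{N_0-N_0^\tT}\le\beta$ and $\lambda_1(N_0^\tH)\ge\mu-\xi$.
\end{lemma}

The second lemma says that a vanishing amount of noise conceals every such pair.

\begin{lemma}\label{l:hide}
Let $\alpha\in(0,1)$ and $n\le\log d/(\log\log d)^2$. To all strictly upper triangular $A_0,C_0\in\RR^{n\times n}$ of norm at most $\log d$ one can assign random $A,C\in\RR^{d\times d}$ such that the following holds.
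\begin{itemize}
\item[i)] W.h.p.\ there is $U\in\RR^{d\times n}$ with orthonormal columns and
\[
\norm{A-UA_0U^\tT}+\norm{C-UC_0U^\tT}=o(1).
\]
\item[ii)] For every algorithm with at most $d^\alpha+1$ queries, the law of the transcript is within total variation distance $o(1)$ of its law for $A_0=C_0=0$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:above}
Let $\delta>\gamma$ and $\alpha\in(0,1)$. Then $2\err(\alpha)$ and $\errv(\alpha)$ are both at least $(1-o(1))\frac\delta\pi\log\log d$.
\end{theorem}

\begin{proof}
Fix $\beta\in(\gamma,\delta)$. Apply Lemma~\ref{l:toeplitz} with $n=\lfloor\log d/(\log\log d)^2\rfloor$ and $m=\lfloor n/\log n\rfloor$. Then $\xi=o(1)$, $\mu=(1-o(1))\frac\beta\pi\log\log d$, and both matrices have norm $o(\log d)$.

For a second pair, apply the lemma with the parameters $(m_0^2,m_0)$ in place of $(n,m)$ and pad with zeros to size $n$. Here $m_0$ is a constant, chosen so large that the corresponding $\mu_0,\xi_0$ satisfy $\mu_0\ge\beta/2$, $\beta+\xi_0<\delta$ and $\beta-2\xi_0>\gamma$.

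By Lemma~\ref{l:hide}~i) and Weyl's inequality, the two resulting random triples $(A,I_d,C)$ are admissible w.h.p., and their values $\cR(A,I_d)$ are $\mu+O(1)$ and $O(1)$. By Lemma~\ref{l:hide}~ii), their transcripts are $o(1)$-close in total variation. An estimate whose error is below half the distance between the two ranges of values would distinguish them with advantage $1/3-o(1)$. Hence $2\err(\alpha)\ge\mu-O(1)$.

If an algorithm returns a vector $v$, one more query makes $r(A,v)$ a function of the transcript. For $A_0=C_0=0$ we have $|r(A,v)|\le\norm A=o(1)$ w.h.p. Thus $r(A,v)=o(1)$ w.h.p.\ for the first pair as well, and $\errv(\alpha)\ge\mu-o(1)$. Finally, let $\beta\to\delta$.
\end{proof}

This completes Theorem~\ref{thm:main}~i). For symmetric $A$, the power method finds $\norm A$ to constant relative accuracy with $O(\log d)$ products. No fixed amount of asymmetry can be tolerated in this statement.

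\begin{corollary}\label{cor:nearsym}
Fix $\varepsilon\in(0,\frac12)$ and $\alpha\in(0,1)$, and let $d$ be large. Under the promise $\norm A\le1$ and $\norm{A-A^\tT}\le\varepsilon$, no algorithm with $d^\alpha$ products $x\mapsto Ax$ distinguishes $\norm A\le\varepsilon$ from $\cR(A,I_d)\ge1-\varepsilon$ with probability $2/3$.
\end{corollary}

\begin{proof}
In Lemma~\ref{l:toeplitz}, take $\beta=1$, a large constant $m$ and $n=m^2$. Apply Lemma~\ref{l:hide} with $C_0=0$ to $A_0=N_0/(\mu+1)$ and to $A_0=0$.
\end{proof}

\section{Mismatch below the Spectral Gap}\label{sec:below}

In this section, $\delta<\gamma$. We first compute the leading eigenvector of $N$. We then correct its quotient by scalar quantities, without improving the vector.

\subsection{Starting Vector and Sketching}

Let $v_1$ be a unit eigenvector of $H$ for $\lambda_1$.

\begin{lemma}\label{l:start}
Let $x\sim\cN(0,I_d)$ and let $v$ be the normalization of $(I_d+N/L^2)^{k}x$, where $k=\lceil L^4\rceil$. Put $P\coloneqq I_d-vv^\tT$ and $a\coloneqq\scp{v}{Av}$. Then w.h.p.
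\[
\norm{PNv}=o(1),\qquad \lambda_1-2\delta\le a\le\lambda_1,\qquad
\scp{v}{v_1}^2\ge c_0\coloneqq\frac12\Bigl(1-\frac{\delta^2}{(2\gamma-\delta)^2}\Bigr)>0 .
\]
\end{lemma}

\begin{proof}
For $\tau\in[0,1]$, the resolvent of $H-\tau F$ at $\zeta$ has norm at most $(\dist(\zeta,\operatorname{spec}H)-\delta/2)^{-1}$ whenever this number is positive. By continuity in $\tau$, the matrix $N$ has exactly one eigenvalue $\nu$ with $|\nu-\lambda_1|\le\delta/2$. It is simple and real. Its spectral projection is $v_*w^\tT$ with a unit eigenvector $v_*$ and $\norm w\ge1$.

The other eigenvalues are enclosed by the curve at distance $\gamma/2$ from $[\lambda_d,\lambda_2]$, which has length $O(L)$. On this curve the resolvent is bounded by $2/(\gamma-\delta)$, and we have $|\IM\zeta|\le\gamma/2$ and $\RE\zeta\le\nu-(\gamma-\delta)/2$. For large $d$, it follows that
\[
\frac{|1+\zeta/L^2|}{1+\nu/L^2}\le1-\frac{\gamma-\delta}{4L^2}.
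\]
Cauchy's formula gives $(1+\nu/L^2)^{-k}(I_d+N/L^2)^k=v_*w^\tT+O(d^{-3})$. Since $|\scp wx|\ge\norm x/d$ w.h.p., the vector $v$ is within $1/d$ of $\pm v_*$.

The first two claims follow from $Nv_*=\nu v_*$ and $|\scp{v_*}{Hv_*}-\nu|\le\delta/2$. For the third, note that $(H-\nu I_d)v_*=Fv_*$ and $|\lambda_j-\nu|\ge\gamma-\delta/2$ for $j\ge2$. Hence the component of $v_*$ orthogonal to $v_1$ has norm at most $\delta/(2\gamma-\delta)$.
\end{proof}

We condition on this event for the rest of the section. Call a matrix \emph{forward} if it has norm at most $d^{o(1)}$ and some matrix within distance $d^{-1+o(1)}$ of it can be applied to any vector with $d^{o(1)}$ queries. Call the transpose of a forward matrix \emph{backward}. The matrices $A,C,P$ are forward, and so are sums and products of boundedly many forward matrices. If $M$ is forward and $M^\tH\succeq cI$ for a constant $c>0$, then $M^{-1}$ is forward by Richardson iteration. The same holds on the subspace $v^\perp$.

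In a product of forward and backward factors, a \emph{turn} is a forward factor whose right neighbor is backward. For example, $A^\tT A$ has no turn and $AA^\tT$ has one. The following lemma adapts the moment estimators of \cite{LNW,KV}.

\begin{lemma}\label{l:sketch}
Let $M$ be a product of boundedly many forward and backward factors with at most $k\ge1$ turns, and let $1-1/k<\alpha<1$. Then $d^{\alpha+o(1)}$ queries suffice to compute $\scp v{Mv}$ w.h.p.\ with error $o(1)$.
\end{lemma}

\begin{proof}
Replacing the factors by their approximations costs $o(1)$. Write $M=M_0M_1\cdots M_k$, where each $M_j$ is a backward matrix times a forward matrix. Then $X^\tT M_jY$ is found by applying one forward matrix to the columns of $X$ and one to those of $Y$.

Draw independent standard Gaussian $X_1,\dots,X_k\in\RR^{d\times q}$ with $q=\lceil d^\alpha\rceil$, and put $\Delta_j\coloneqq X_jX_j^\tT/q-I_d$. With $d^{\alpha+o(1)}$ queries we compute
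\[
\scp{v}{M_0(I_d+\Delta_1)M_1\cdots(I_d+\Delta_k)M_kv}.
\]
For fixed vectors we have $\EE\scp{x}{\Delta_jy}^2\le2\norm x^2\norm y^2/q$ and $\EE\norm{\Delta_jy}^2=(d+1)\norm y^2/q$. Expand the product. In a term with $l\ge1$ factors $\Delta_j$, use the first bound for the leftmost one and the second for the others. The term has second moment at most $d^{l-1+o(1)}q^{-l}\le d^{k-1-k\alpha+o(1)}=o(1)$.
\end{proof}

Since the condition on $\alpha$ is open, factors $d^{o(1)}$ in the number of queries can be ignored.

\subsection{Convergence up to the Threshold}

\begin{theorem}\label{thm:consistent}
If $\delta<\gamma$, then $\limsup_d\err(\alpha)\to0$ as $\alpha\to1$.
\end{theorem}

\begin{proof}
Let $z\coloneqq a+4\delta$, so that $2\delta\le z-\lambda_1\le4\delta$. Put $G\coloneqq(zI_d-H)^{-1}$ and $R\coloneqq(zI_d-N)^{-1}$. Since $zI_d-N^\tH\succeq\frac32\delta I_d$, the matrix $R$ is forward and $\norm{RF}\le1/3$. From $G=R+RFG$ we get
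\[
\norm{G-G_l}\le3^{-l}\norm G\qquad\text{for}\qquad G_l\coloneqq\sum_{j<l}(RF)^jR .
\]
Given $k$, choose $l$ with $(1+3^{-l})^k-1\le c_0/4$. Then $\norm{G^k-G_l^k}\le\frac{c_0}4\norm G^k$. Lemma~\ref{l:start} gives $c_0\norm G^k\le\scp v{G^kv}\le\norm G^k$.

By \eqref{eq:split}, $G_l^k$ is a sum of boundedly many products with at most $kl$ turns. For $\alpha>1-1/(kl)$, Lemma~\ref{l:sketch} therefore provides a number $E$ with $\frac{c_0}2\norm G^k\le E\le2\norm G^k$ w.h.p. Since $\lambda_1=z-1/\norm G$, the estimate $z-E^{-1/k}$ has error at most $4\delta((2/c_0)^{1/k}-1)$. This tends to zero as $k\to\infty$.
\end{proof}

\subsection{Optimal Bias Correction}

Fix $s\ge2$. By scaling we assume $\gamma=1$, and we let $\delta\le1/8$. Implied constants depend only on $s$.

By Ky Fan's inequality, the compression of $H$ to $v^\perp$ has largest eigenvalue at most $\lambda_1+\lambda_2-a\le\lambda_2+2\delta$. The interval $\mathcal I\coloneqq[a,a+2\delta]$ contains $\lambda_1$. For $z\in\mathcal I$, let $G$ and $R$ be the inverses of $P(zI_d-H)P$ and $P(zI_d-N)P$ on $v^\perp$, extended by zero. Then $R$ is forward and
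\begin{equation}\label{eq:GR}
0\preceq G\preceq(1-4\delta)^{-1}P,\qquad \norm R=O(1),\qquad\norm{G-R}=O(\delta).
\end{equation}
Let $g\coloneqq PHv$, which is half the Riemannian gradient used in \cite{BMSS}. By Lemma~\ref{l:start}, the matrix
\[
\Phi\coloneqq gv^\tT+PFP=PF+PNvv^\tT
\]
satisfies $\norm g\le\norm\Phi\le\delta/2+o(1)$. Taking a Schur complement gives
\begin{equation}\label{eq:schur}
\lambda_1=a+f(\lambda_1),\qquad f(z)\coloneqq\scp g{Gg},\qquad |f'(z)|=\norm{Gg}^2=O(\delta^2).
\end{equation}

We have both $G=R+RFG$ and $G=R^\tT+R^\tT F^\tT G$. Iterating only the first identity would create one turn for each factor $F$. Alternating between the two halves this number. With $W\coloneqq RFR^\tT F^\tT$ we obtain $G=R+RFR^\tT+WG$, and hence
\begin{equation}\label{eq:alt}
f(z)=\sum_{k=1}^{s-1}(\tau_k+\tau_k')+\scp g{W^{s-1}Gg},
\end{equation}
where $\tau_k\coloneqq\scp g{W^{k-1}Rg}$ and $\tau_k'\coloneqq\scp g{W^{k-1}RFR^\tT g}$.

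The remainder in \eqref{eq:alt} will be predicted from $\tau_1,\dots,\tau_{s-1}$. Let $\sum_{k=0}^sp_kx^k$ be the monic Chebyshev polynomial of degree $s$ on $[0,1]$, whose maximum modulus there is $2\cdot4^{-s}$. Put $b\coloneqq\frac{\delta^2}{4}(1-5\delta)^{-2}$. For variables $t_1,\dots,t_s$, define $m_0\coloneqq1$ and
\begin{equation}\label{eq:psi}
m_k\coloneqq\sum_{l\ge1}\ \sum_{\substack{k_1+\dots+k_l=k\\ k_1,\dots,k_l\ge1}}t_{k_1}\cdots t_{k_l},\qquad
\Psi(t_1,\dots,t_{s-1})\coloneqq t_s-\sum_{k=0}^sp_kb^{s-k}m_k .
\end{equation}
The variable $t_s$ cancels in $\Psi$. This leads to Algorithm~\ref{alg:corr}.

\begin{algorithm}[h]
\caption{Bias correction of order $2s$}\label{alg:corr}
\begin{algorithmic}[1]
\State Compute $v$ and $a$ as in Lemma~\ref{l:start} and set $z_0\coloneqq a$
\For{$j=0,\dots,s-1$}
\State For $z=z_j$, estimate $\tau_k,\tau_k'$, $1\le k<s$, by Lemma~\ref{l:sketch} with fresh samples
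\State Let $z_{j+1}$ be the point of $\mathcal I$ closest to $a+\sum_{k<s}(\tau_k+\tau_k')+\Psi(\tau_1,\dots,\tau_{s-1})$
\EndFor
\State Return $z_s$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:corr}
Let $\gamma=1$, $\delta\le1/8$ and $1-\frac1{s-1}<\alpha<1$. Then Algorithm~\ref{alg:corr} can be run with $d^\alpha$ queries, and w.h.p.
\[
|z_s-\lambda_1|\le2(\delta/4)^{2s}(1+O(\delta)),\qquad \lambda_1-r(A,v)\le\tfrac{\delta^2}4(1+O(\delta)).
\]
\end{theorem}

\begin{proof}
The second bound follows from \eqref{eq:GR}, \eqref{eq:schur} and $\norm g\le\delta/2+o(1)$.

We next count turns. Since $R=PRP$, both $\tau_k$ and $\tau_k'$ have the form
\[
\scp{v}{X_0RX_1R^\tT X_2RX_3\cdots X_jv},\qquad X_i\in\{H,F,F^\tT\},
\]
where $R$ and $R^\tT$ alternate and $R$ occurs $k$ times. Split each $X_i$ into a forward and a backward summand. Whichever summand $X$ is chosen, the pieces $R^\tT XR$, $XR$ and $R^\tT X$ contain no turn, and $RXR^\tT$ and $RX$ contain at most one. So every resulting product has at most $k\le s-1$ turns, and Lemma~\ref{l:sketch} yields all $\tau_k,\tau_k'$ with error $o(1)$.

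Now put $t_k\coloneqq\scp g{(GFGF^\tT)^{k-1}Gg}$. By \eqref{eq:GR}, we have
\begin{equation}\label{eq:tk}
t_k=O(\delta^{2k}),\qquad \tau_k=t_k+O(\delta^{2k+1}),\qquad \scp g{W^{s-1}Gg}=t_s+O(\delta^{2s+1}).
\end{equation}
Let $\Gamma\coloneqq G+vv^\tT$ and $\Sigma\coloneqq\Gamma^{1/2}\Phi^\tT G\Phi\Gamma^{1/2}$. Then $0\preceq\Sigma\preceq bI_d$ for large $d$. From $\Phi\Gamma^{1/2}v=g$ and $\Phi\Gamma\Phi^\tT=PFGF^\tT P+gg^\tT$ we get, for $k\ge1$,
\[
\scp v{\Sigma^kv}=\scp g{(GFGF^\tT+Ggg^\tT)^{k-1}Gg}=m_k,
\]
with $m_k$ from \eqref{eq:psi}. Thus the $m_k$ are the moments of a probability measure on $[0,b]$. Consequently,
\[
|t_s-\Psi(t_1,\dots,t_{s-1})|\le2(b/4)^s=2(\delta/4)^{2s}(1+O(\delta)).
\]
If $b$ has weight one and $t_k$ has weight $k$, then every monomial of $\Psi$ has weight $s$. By \eqref{eq:tk}, replacing the $t_k$ by the $\tau_k$ changes $\Psi$ by $O(\delta^{2s+1})$.

Together with \eqref{eq:alt}, this shows that the expression in step~4 is within $\varepsilon\coloneqq2(\delta/4)^{2s}(1+O(\delta))$ of $a+f(z_j)$. By \eqref{eq:schur},
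\[
|z_{j+1}-\lambda_1|\le\varepsilon+O(\delta^2)|z_j-\lambda_1| .
\]
Since $|z_0-\lambda_1|\le2\delta$, we conclude that $|z_s-\lambda_1|\le\varepsilon(1+O(\delta^2))+O(\delta^{2s+1})$.
\end{proof}

\section{Optimality of the Rates}\label{sec:lower}

The instances of this section have a fixed matrix $C$, so the bounds hold even if $C$ is known entirely. We use the following standard observation, compare \cite[Section~3.1]{DEM}.

\begin{lemma}\label{l:nonadaptive}
Let $E_1,\dots,E_s$ be random matrices with $p$ columns whose joint law is invariant under $E_i\mapsto E_iO_i$ for all orthogonal $O_1,\dots,O_s$. In round $t\le q\le p$, an algorithm chooses unit vectors $x_{t,i}$ orthogonal to $x_{1,i},\dots,x_{t-1,i}$ and observes $E_ix_{t,i}$ for all $i$. Then the observations have the same joint law as the first $q$ columns of $E_1,\dots,E_s$.
\end{lemma}

\begin{proof}
Replace $E_i$ by $E_iO_i$ with independent Haar distributed $O_i$. Given the $E_i$ and all earlier vectors $O_ix_{t',i}$, the vectors $O_ix_{t,i}$ are independent and uniform on the unit spheres of the respective orthogonal complements. Hence the law of the observations does not depend on the algorithm.
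\end{proof}

\begin{theorem}\label{thm:ring}
Let $\gamma>0$, $s\ge2$ and $\alpha<1-1/s$. Then for all large $d$,
\[
\err(\alpha)\ge\frac{2(\delta/4)^{2s}}{(\gamma+3\delta/2)^{2s-1}} .
\]
\end{theorem}

\begin{proof}
Choose a unit vector $u$ and mutually orthogonal subspaces $\mathcal X_1,\dots,\mathcal X_s$, $\mathcal Y_1,\dots,\mathcal Y_{s-1}$ of $u^\perp$, each of dimension $p=\lfloor\frac{d-1}{2s-1}\rfloor$ and with a fixed orthonormal basis. Independently draw a uniform unit vector $w_1\in\mathcal X_1$ and Haar isometries $U_i:\mathcal X_i\to\mathcal Y_i$ and $V_i:\mathcal X_{i+1}\to\mathcal Y_i$, extended by zero. Put $w_{i+1}\coloneqq V_i^\tT U_iw_i$. For $\sigma=\pm1$, define
\[
E_\sigma\coloneqq u(w_1+\sigma w_s)^\tT+\sum_{i<s}(U_i+V_i),\qquad C\coloneqq(\gamma+\tfrac\delta2)uu^\tT,\qquad A_\sigma\coloneqq C+\tfrac\delta2E_\sigma .
\]

\emph{The two values differ.} The matrix $E_\sigma+E_\sigma^\tT$ is an orthogonal direct sum of a zero block, $p-1$ adjacency matrices of paths, and the adjacency matrix of the $2s$-cycle
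\[
u,\ w_1,\ U_1w_1,\ w_2,\ U_2w_2,\ \dots,\ w_s
\]
whose closing edge has weight $\sigma$. Since the ranges of $E_\sigma$ and $E_\sigma^\tT$ are orthogonal, we get $\norm{E_\sigma}=\norm{E_\sigma+E_\sigma^\tT}\le2$. The largest eigenvalue $\lambda^\sigma$ of $A_\sigma^\tH$ lies in $[\gamma+\delta/2,\gamma+\delta]$, and by interlacing all others lie in $[-\delta/2,\delta/2]$. So the triples are admissible.

Let $\chi_\sigma$ be the characteristic polynomial of $A_\sigma^\tH$ on the span of the cycle. It is deterministic. Only the two permutations that run around the cycle involve $\sigma$, and they contribute $-2\sigma(\delta/4)^{2s}$. Hence
\[
4(\delta/4)^{2s}=\chi_-(\lambda^+)\le|\lambda^+-\lambda^-|\,(\gamma+3\delta/2)^{2s-1}.
\]
It remains to show that the transcripts for $\sigma=\pm1$ are $o(1)$-close in total variation.

\emph{The sign is hidden.} A query can be simulated by one round of Lemma~\ref{l:nonadaptive} for the restrictions of $E_\sigma$ to $\mathcal X_1,\dots,\mathcal X_s$, and these have the required invariance. Let $q=\lceil d^\alpha\rceil$. We may thus assume that the algorithm sees the first $q$ columns $\bar U_i,\bar V_i$ of $U_i,V_i$ and the pair $(y_1,\sigma y_s)$, where $y_i\in\RR^q$ consists of the first $q$ coordinates of $w_i$.

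Put $Z_i\coloneqq\bar V_i^\tT\bar U_i$. Given all $\bar U_i,\bar V_i$, the remaining columns of $U_i$ form a uniform orthonormal basis of the complement of the range of $\bar U_i$ in $\mathcal Y_i$, independent of $w_1,\dots,w_i$. Therefore $(y_i)$ is a Markov chain with
\[
y_{i+1}=Z_iy_i+(1-\norm{y_i}^2)^{1/2}(I_q-Z_iZ_i^\tT)^{1/2}\zeta_i,
\]
where $\zeta_i$ consists of the first $q$ coordinates of a uniform unit vector in $\RR^{p-q}$.

By \cite{DF}, the first $q$ coordinates of a uniform unit vector in $\RR^{l}$ are within total variation $2(q+3)/(l-q-3)$ of $\cN(0,I_q/l)$. Each $w_i$ is uniform, so $p(1-\norm{y_i}^2)/(p-q)$ has mean one and standard deviation $O(\sqrt q/p)$. Multiplying the covariance of a $q$-dimensional Gaussian by $1+\varepsilon$ changes its law by $O(|\varepsilon|\sqrt q)$. Coupling step by step, we may therefore pass, at a total cost $O(q/p)$, to the chain
\[
y_1=g_0,\qquad y_{i+1}=Z_iy_i+(I_q-Z_iZ_i^\tT)^{1/2}g_i,
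\]
with independent $g_i\sim\cN(0,I_q/p)$.

Now $\sqrt p\,(y_1,\sigma y_s)$ is conditionally Gaussian with identity marginal covariances and cross-covariance $\sigma Z$, where $Z\coloneqq Z_{s-1}\cdots Z_1$. Its Kullback--Leibler divergence from $\cN(0,I_{2q})$ is $-\frac12\log\det(I_q-ZZ^\tT)$, which is at most $\norm Z_F^2$ if $\norm Z_F^2\le\frac12$. The $Z_i$ are independent with $\EE[Z_i^\tT Z_i]=\frac qpI_q$. Hence $\EE\norm Z_F^2=q^s/p^{s-1}=o(1)$, and Pinsker's inequality finishes the proof.
\end{proof}

\begin{remark}[Why the Constants Agree]
The two signed cycles have the eigenvalues $2\cos(j\pi/2s)$ with $j$ even and $j$ odd, respectively. Their rescaled squares are the points at which the Chebyshev polynomial in \eqref{eq:psi} attains its maximum and its minimum.
\end{remark}

\begin{theorem}\label{thm:vec}
For $\alpha\in(0,1)$, we have $\errv(\alpha)\ge\frac12(\sqrt{\gamma^2+\delta^2}-\gamma)-o(1)$.
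\end{theorem}

\begin{proof}
Let $C=\gamma uu^\tT$ and $A=C+\delta uw^\tT$, where $w$ is a uniform unit vector in $u^\perp$. Then $\lambda_1=\frac12(\gamma+\sqrt{\gamma^2+\delta^2})$ and $\lambda_2=0$, so the triple is admissible. Treat the normalized output $v$ as a further query. Lemma~\ref{l:nonadaptive}, applied to $w^\tT$ on $u^\perp$, gives $\EE\scp vw^2\le(d^\alpha+1)/(d-1)$. Thus $r(A,v)\le\gamma+\delta|\scp vw|=\gamma+o(1)$ w.h.p.
\end{proof}

Theorems~\ref{thm:consistent} and~\ref{thm:vec} give part~ii) of Theorem~\ref{thm:main}, and Theorems~\ref{thm:corr}, \ref{thm:ring} and~\ref{thm:vec} give part~iii).

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:toeplitz}}]
For $|z|\le1$, let $w(z)\coloneqq1+(m-1)(1-z)$ and
\[
\varphi\coloneqq\mu-\frac\beta\pi\log w,\qquad \psi\coloneqq\min\Bigl\{\RE\varphi,\ \mu-\frac\beta2\Bigr\}.
\]
Since $\RE w\ge1$, the function $\varphi$ is analytic. It has real Taylor coefficients and $\varphi(0)=0$. Moreover, $-\frac\beta\pi\log2\le\RE\varphi\le\mu$ and $|\IM\varphi|\le\beta/2$. We claim that
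\begin{equation}\label{eq:symbol}
|\psi-\varphi|\le\frac\beta2,\qquad \Bigl|\psi-\mu+\frac\beta2\Bigr|\le|\varphi-\mu|\le\frac{\beta m}\pi|1-z| .
\end{equation}
Write $\log w=a+\ii b$. Then $a\ge0$, $|b|<\pi/2$ and $\cos b\ge\ee^{-a}$, and we have $\psi=\mu-\frac\beta\pi\max\{a,\frac\pi2\}$. The second claim follows from $a\le|\log w|\le|w-1|$.

The first claim is clear for $a\ge\pi/2$. For $a<\pi/2$, it is equivalent to $b^2\le a(\pi-a)$. If $a\le1$, then $\cos b\le\ee^{-b^2/2}$ gives $b^2\le2a\le a(\pi-a)$. If $1<a<\pi/2$, then $b^2\le\arccos^2(\ee^{-\pi/2})<2<a(\pi-a)$. This proves \eqref{eq:symbol}.

For a function $f$ on the unit circle, let $\cT(f)\coloneqq(\hat f(k-j))_{j,k=1}^n$ be its Toeplitz matrix. Our symbols satisfy $f(\bar z)=\overline{f(z)}$, so $\cT(f)$ is real and $\cT(f)^\tT=\cT(\bar f)$. We have $\norm{\cT(f)}\le\sup|f|$, and for real $f$ the spectrum lies in $[\min f,\max f]$. Further, $\norm{\cT(f)u}\le\norm{f\hat u}_{L^2}$, where $\hat u(z)\coloneqq\sum_ku_kz^{-k}$.

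Take the unit vector $u_k=\sqrt{2/(n+1)}\sin\frac{\pi k}{n+1}$, for which $\norm{(1-z)\hat u}_{L^2}=2\sin\frac{\pi}{2(n+1)}\le\frac\pi n$. By \eqref{eq:symbol},
\begin{equation}\label{eq:quasi}
\norm{\cT(\varphi)u-\mu u},\quad\norm{\cT(\varphi)^\tT u-\mu u},\quad\norm{\cT(\psi)u-(\mu-\tfrac\beta2)u}\ \le\ \frac{\beta m}{n}.
\end{equation}
The matrix $N_0\coloneqq\cT(\varphi)$ is strictly upper triangular and has the asserted properties.

Next, let $H_0\coloneqq\cT(\psi)+\beta uu^\tT$. It is symmetric with spectrum in $[-\frac\beta2,\mu+\frac\beta2]$. Interlacing gives $\lambda_2(H_0)\le\mu-\frac\beta2$, and \eqref{eq:quasi} gives $\lambda_1(H_0)\ge\mu+\frac\beta2-\frac{\beta m}n$.

Consider $H_0-N_0=\cT(\psi-\varphi)+\beta uu^\tT$ with respect to $\RR u\oplus u^\perp$. By \eqref{eq:quasi}, it is within $O(\beta m/n)$ of a block diagonal matrix whose blocks are $\beta/2$ and a compression of $\cT(\psi-\varphi)$. Hence $\norm{H_0-N_0}\le\beta/2+O(\beta m/n)$.

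The diagonal part $D$ of $H_0$ has the entries $\hat\psi(0)+\beta u_k^2$. The function $\RE\varphi$ has mean zero, and $\psi$ differs from it by at most $\beta/2$ and only where $|w|<\ee^{\pi/2}$. This set has measure $O(1/m)$, so $\norm D=O(\beta/m)$.

Finally, let $A_0$ be twice the strictly upper triangular part of $H_0$, and let $C_0\coloneqq2N_0-A_0$. Then
\[
A_0^\tH=H_0-D,\qquad A_0^\tT-C_0=2(H_0-N_0-D),\qquad \norm{A_0}\le\sqrt2\norm{H_0}_F,
\]
which gives all remaining claims.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:hide}}]
Let $p\coloneqq\lfloor d/n\rfloor$, $\eta\coloneqq(\log d)^{-2}$ and $K\coloneqq(\log d)^3$. The bound on $n$ implies $K^{O(n)}=d^{o(1)}$. Split the first $np$ coordinates into $n$ blocks, and draw $z=(z_1,\dots,z_n)\sim\cN(0,I_{np})$.

We use indices $e=(i,j,\ast)$ with $i<j$ and $\ast\in\{A,C\}$. There are at most $n^2$ of them, and $i,j$ always denote the first two entries of $e$. Let $\eta\theta_e$ be the $(i,j)$ entry of $A_0$ or $C_0$, respectively, so that $|\theta_e|\le K$. The $(i,j)$ block of $A$ or $C$ is defined as
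\[
\frac{\eta}{\sqrt p}\Bigl(G_e+\frac{\theta_e}{\sqrt p}z_iz_j^\tT\Bigr)
\]
with independent standard Gaussian $G_e\in\RR^{p\times p}$. All other entries are zero.

W.h.p.\ we have $\norm{G_e}\le3\sqrt p$ and $\norm{z_i}^2/p=1+O(d^{-1/3})$ for all $e$ and $i$. Since $n\eta=o(1)$, claim~i) holds with the block diagonal matrix $U$ formed by the $z_i/\norm{z_i}$.

For ii), we fix the random seed of the algorithm and strengthen the oracle. There are $q\coloneqq\lceil d^\alpha\rceil+1$ rounds. In round $t$, the algorithm chooses for each $j$ a unit vector $x_{t,j}\in\RR^p$ orthogonal to $x_{1,j},\dots,x_{t-1,j}$, and it receives all vectors
\[
y_{t,e}\coloneqq G_ex_{t,j}+h_{t,e},\qquad h_{t,e}\coloneqq\frac{\theta_e}{\sqrt p}\scp{z_j}{x_{t,j}}z_i .
\]
By blockwise orthogonalization, one round simulates one query. The vectors $G_ex_{t,j}$ are independent standard Gaussians, independent of $z$ and of the earlier rounds. For $A_0=C_0=0$, the family $y=(y_{t,e})$ is therefore standard Gaussian. We show that in general its Kullback--Leibler divergence from this law is $o(1)$.

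Let $\cF_t$ be the $\sigma$-algebra of the first $t$ rounds. Let $X_j,Y_e\in\RR^{p\times t}$ collect the vectors $x_{t',j}$ and $y_{t',e}$ for $t'\le t$.

\medskip
\emph{Step 1: The queries capture little of $z$.}
Put $\kappa_j\coloneqq\sum_{t\le q}\scp{z_j}{x_{t,j}}^2$ and $b_j\coloneqq K^{3(n-j+1)}q$. By the $\chi^2$ tail bound of \cite{LM}, the event
\[
\mathcal Z\coloneqq\bigl\{\,|\norm{z_i}^2/p-1|\le4\sqrt{q/p}\ \text{ for all }i\,\bigr\}
\]
fails with probability at most $2n\ee^{-q}$.

Fix $k$. Let $\PP_k$ be the law of $(z,y)$ when $\theta_e$ is replaced by zero for all $e$ with first entry $k$. Under $\PP_k$, the vector $z_k$ affects the answers only through the numbers $\scp{z_k}{x_{t,k}}$. As the $x_{t,k}$ are orthonormal, these numbers are independent standard Gaussians. Hence $\PP_k(\kappa_k>b_k)\le2^{q/2}\ee^{-b_k/4}$.

The density of $\PP$ with respect to $\PP_k$ is
\[
\Lambda=\exp\Bigl(\sum\scp{h_{t,e}}{y_{t,e}}-\frac\Xi2\Bigr),\qquad \Xi\coloneqq\sum\norm{h_{t,e}}^2,
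\]
where the sums run over all $t$ and all $e$ with first entry $k$. The variable $\Lambda^2\ee^{-\Xi}$ is the corresponding density for the doubled shifts $2h_{t,e}$, so it has mean one under $\PP_k$. On the event $\mathcal Z_k\coloneqq\mathcal Z\cap\{\kappa_j\le b_j\text{ for all }j>k\}$, we have $\Xi\le4nK^2b_{k+1}\le b_k/8$ for large $d$. The Cauchy--Schwarz inequality gives
\[
\PP(\mathcal Z_k\cap\{\kappa_k>b_k\})\le\bigl(\ee^{b_k/8}\,2^{q/2}\ee^{-b_k/4}\bigr)^{1/2}\le\ee^{-q}.
\]
Summing over $k=n,\dots,1$, we see that $\mathcal Z$ and $\max_j\kappa_j\le K^{3n}q$ hold outside an event of probability $3n\ee^{-q}$.

The matrix with the at most $n^2q$ columns $G_ex_{t,j}$ has all singular values within $n\sqrt q+\sqrt{2q}$ of $\sqrt p$, except with probability $2\ee^{-q}$ \cite{DS}. On $\mathcal Z$, the matrix $(h_{t,e})_t$ has norm at most $K\sqrt{2\kappa_j}$. Thus there is a deterministic $\omega=d^{(\alpha-1)/2+o(1)}$ and an event $\cG$ with $\PP(\cG^c)\le(3n+2)\ee^{-q}$ on which, for all $t\le q$ and all indices,
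\begin{gather}
|\norm{z_i}^2/p-1|\le\omega,\qquad \norm{X_j^\tT z_j}^2/p\le\omega,\label{eq:goodz}\\
\norm{Y_e^\tT Y_{e'}/p-\mathbf 1_{e=e'}I_t}\le\omega.\label{eq:goodY}
\end{gather}

\medskip
\emph{Step 2: No direction of $z$ is learned.}
We show that $Q_t\coloneqq\EE[zz^\tT\mid\cF_t]$ satisfies
\begin{equation}\label{eq:Q}
\max_{t\le q}\EE\norm{Q_t}^2\le d^{o(1)} .
\end{equation}
Let $T\in\RR^{np\times np}$ have the $(i,j)$ block $p^{-1/2}\sum_{\ast}\theta_eY_eX_j^\tT$ for $i<j$, and zero blocks otherwise. By Bayes' formula, the density of $z$ given $\cF_t$ is proportional to $\ee^{-V}$, where
\[
V(z)=\frac12\norm z^2-\scp z{Tz}+\frac1{2p}\sum_e\theta_e^2\norm{z_i}^2\norm{X_j^\tT z_j}^2 .
\]
Let $J_i$ be the projection onto the $i$-th block, and let $\Pi_j$ be the projection onto the range of $X_j$ inside the $j$-th block. With the $\cF_t$-measurable matrix $M\coloneqq I-T-T^\tT+\sum_e\theta_e^2\Pi_j$, we have
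\begin{equation}\label{eq:gradV}
\nabla V(z)=Mz+\sum_e\theta_e^2\Bigl(\frac{\norm{X_j^\tT z_j}^2}{p}J_i+\Bigl(\frac{\norm{z_i}^2}p-1\Bigr)\Pi_j\Bigr)z .
\end{equation}

Suppose that the $\cF_t$-measurable condition \eqref{eq:goodY} holds at time $t$. Then $\norm T\le2n^2K$ and $\norm{T^\tT T-\sum_e\theta_e^2\Pi_j}\le n^4K^2\omega$. The latter means that
\[
\norm{M-(I-T)^\tT(I-T)}\le n^4K^2\omega .
\]
Since $T$ is strictly block upper triangular, $T^n=0$ and $\norm{(I-T)^{-1}}\le n(2n^2K)^n=d^{o(1)}$. As $\omega$ is polynomially small, we conclude that $\norm{M^{-1}}\le d^{o(1)}$.

For fixed answers the likelihood is bounded in $z$, so the conditional density has Gaussian tails. Integration by parts gives $\EE[\nabla V(z)z^\tT\mid\cF_t]=I$. Put
\[
\rho_t\coloneqq\EE[(1+\norm z^2)^2\mathbf 1_{\cG^c}\mid\cF_t].
\]
Let $\varepsilon(z)$ be one of the scalar coefficients of $J_i$ or $\Pi_j$ inside the brackets in \eqref{eq:gradV}. Its modulus is at most $\omega$ on $\cG$ by \eqref{eq:goodz}, and at most $1+\norm z^2$ everywhere. Hence $\norm{\EE[\varepsilon(z)zz^\tT\mid\cF_t]}\le\omega\norm{Q_t}+\rho_t$. Solving for $Q_t$ yields
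\[
\norm{Q_t}\le\norm{M^{-1}}\bigl(1+2n^2K^2(\omega\norm{Q_t}+\rho_t)\bigr),
\]
and so $\norm{Q_t}\le d^{o(1)}(1+\rho_t)$.

If \eqref{eq:goodY} fails at time $t$, then $\cG^c$ has conditional probability one and $\norm{Q_t}\le\rho_t$. Finally, $\EE\rho_t^2\le(\EE(1+\norm z^2)^8\,\PP(\cG^c))^{1/2}=o(1)$. This proves \eqref{eq:Q}.

\medskip
\emph{Step 3: The divergence is small.}
Write $y_t=(y_{t,e})_e$ and $h_t=(h_{t,e})_e$. Given $\cF_{t-1}$, the vector $y_t$ has the density
\[
f_t(y)=\EE\bigl[\exp(\scp{h_t}y-\tfrac12\norm{h_t}^2)\bigm|\cF_{t-1}\bigr]
\]
with respect to the standard Gaussian measure, and $\nabla\log f_t(y_t)=\EE[h_t\mid\cF_t]$. The component $e$ of this vector is $p^{-1/2}\theta_e(Q_t)_{ij}x_{t,j}$, where $(Q_t)_{ij}$ is the $(i,j)$ block of $Q_t$.

The Gaussian logarithmic Sobolev inequality \cite{Gro} states that $\int f\log f\le\frac12\int f\norm{\nabla\log f}^2$ for probability densities $f$ with respect to the standard Gaussian measure. By the chain rule and \eqref{eq:Q}, the divergence of the law of $y$ from the standard Gaussian law is therefore at most
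\[
\frac12\sum_{t\le q}\EE\norm[\big]{\EE[h_t\mid\cF_t]}^2\le\frac{qn^2K^2}{2p}\max_{t\le q}\EE\norm{Q_t}^2\le d^{\alpha-1+o(1)}.
\]
Pinsker's inequality gives ii).
\end{proof}

\end{document}
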